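# Simplifying the Analysis of the Yarowsky Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Yarowsky algorithm [8] learns from partly labeled data by training a classifier, relabeling the data with it, and repeating. Abney [1] explained a variant of it, called Y-1, as a descent method for a cross entropy $H$. His main theorem (theorem 1 of [1]) says that $H$ falls in every iteration until a critical point is reached, provided that training improves the fit either to all the examples or to the labeled ones.

The first alternative is ordinary alternating minimization, as in $k$-means [7] and classification EM [2]. The difficulty lies in the second. A learner that ignores the unlabeled examples can make $H$ go up. Abney therefore analyzes training and labeling separately, follows each unlabeled example through both, and uses an entropy lemma to show that labeling recovers what training lost. A further argument about gradients deals with the examples that stay unlabeled. The closest later work, by Haffari and Sarkar [4], treats other objective functions, again one step at a time and with cases according to how an example's status changes. It also points out an error in Abney's analysis of a second objective, $K$, which is not considered here.

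This paper derives the theorem from a single fact: a maximum is at least an arithmetic mean, which is at least a geometric mean. The objective $H$ measures the geometric mean of the predicted probabilities. A learner that ignores unlabeled examples turns out to measure their arithmetic mean. Labeling makes both equal to the maximum. One chain of inequalities then gives descent under either hypothesis, and its equality case gives the critical point.

The ingredients are old. Minimizing out the labels is familiar from $k$-means [7], and descent by way of a tight upper bound is the majorization-minimization principle [5]. The arithmetic and geometric means both occur as objectives for learning from sets of candidate labels [6], and it is known that wholly unlabeled examples contribute only a constant to the former [3]. What is new, to our knowledge, is the use of that objective to eliminate the difficult case of Abney's theorem.

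Section 2 contains the definitions and the complete proof. Section 3 discusses how the algorithm starts and stops, and two variations on its labeling rule.

## 2 The Generic Algorithm

### 2.1 Algorithm Y-1

Let $X$ be a finite set of examples, and let there be $L$ labels, in a fixed order. A *classifier* $\pi$ gives each example $x$ a probability distribution $\pi_x$ over labels. The *base learner* chooses classifiers from an arbitrary set $\Pi$. At time $t$, a partial labeling $Y^{(t)}$ divides $X$ into the labeled examples $\Lambda_t$ and the unlabeled examples $V_t$. Table 1 gives the algorithm.

> Input: $X$ and a seed labeling $Y^{(0)}$. For $t=0,1,\ldots$:
>
> 1. *Training.* Run the base learner on $Y^{(t)}$ to obtain $\pi^{(t+1)}\in\Pi$.
> 2. *Labeling.* Form $Y^{(t+1)}$ as follows. If $x\in\Lambda_t$ or $\max_j\pi^{(t+1)}_x(j)>1/L$, give $x$ the first label that maximizes $\pi^{(t+1)}_x$. Leave the other examples unlabeled.
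> 3. *Stopping.* Halt if $Y^{(t+1)}=Y^{(t)}$.

Table 1: Abney's algorithm Y-1

### 2.2 The Objective Function

A *soft labeling* $\phi$ is any assignment of a distribution $\phi_x$ over labels to each example. We represent $Y^{(t)}$ by the soft labeling $\phi^{(t)}$ that is concentrated on $Y^{(t)}(x)$ for $x\in\Lambda_t$ and uniform for $x\in V_t$. The objective is

$$H(\phi,\pi)\equiv-\sum_{x\in X}\sum_j\phi_x(j)\log\pi_x(j),$$

and the divergence over a set $S\subseteq X$ is

$$D_S(\phi,\pi)\equiv\sum_{x\in S}\sum_j\phi_x(j)\log\frac{\phi_x(j)}{\pi_x(j)}.$$

Terms with $\phi_x(j)=0$ are zero, and the value $+\infty$ is allowed. We write $H_t\equiv H(\phi^{(t)},\pi^{(t)})$. Since the first classifier is $\pi^{(1)}$, this is defined for $t\ge1$.

We call $(\phi,\pi)$ a *critical point* if neither argument can be improved with the other held fixed. That is, for every soft labeling $\psi$ and every $\rho\in\Pi$,

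$$H(\psi,\pi)\ge H(\phi,\pi)\qquad\text{and}\qquad H(\phi,\rho)\ge H(\phi,\pi).\tag{1}$$

This implies the first-order notion that Abney uses. Suppose that $\Pi$ has a convex parameter set and that $H$ is differentiable at the point. The derivative in any feasible direction is the sum of a labeling part and a classifier part, both nonnegative by (1). It is therefore zero along any line on which one can move both ways, and in particular along changes of $\phi_x$ for an unlabeled $x$.

### 2.3 The Descent Theorem

The base learner *reduces divergence over $S$* in iteration $t$ if

$$D_S(\phi^{(t)},\pi^{(t+1)})\le D_S(\phi^{(t)},\pi^{(t)}),\tag{2}$$

with equality only if $\pi^{(t)}$ already minimizes $D_S(\phi^{(t)},\cdot)$ over $\Pi$. The choices $S=\Lambda_t$ and $S=X$ are Abney's conditions (4) and (5). He spells out the equality clause for the first and leaves it implicit for the second. It is needed for both, since otherwise the learner could return the same poor classifier forever.

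**Theorem 1 (Abney).** *Suppose that in iteration $t\ge1$ of Y-1 the base learner reduces divergence over $\Lambda_t$ or over $X$. Then $H_{t+1}\le H_t$, and the inequality is strict unless $(\phi^{(t)},\pi^{(t)})$ is a critical point of $H$.*

The proof compares $H$ with two other functions:

$$M(\pi)\equiv-\sum_x\log\max_j\pi_x(j),\qquad A(\phi,\pi)\equiv-\sum_x\log\sum_j\phi_x(j)\,\pi_x(j).$$

Note that $M$ is finite, since each maximum is at least $1/L$.

**Lemma 1.** *For all $\phi$ and $\pi$,*

$$M(\pi)\le A(\phi,\pi)\le H(\phi,\pi).$$

*The three are equal if each $\phi_x$ is supported on maximizers of $\pi_x$, as is the case after every labeling step.*

**Proof.** An average is at most the maximum, and by concavity of the logarithm it is at least the geometric mean (with $0^0=1$):

$$\max_j\pi_x(j)\ \ge\ \sum_j\phi_x(j)\,\pi_x(j)\ \ge\ \prod_j\pi_x(j)^{\phi_x(j)}.\tag{3}$$

Take negative logarithms and sum over $x$. If $\phi_x$ gives weight only to maximizers, both means equal the maximum. The labeling step assigns only maximizers, and it leaves $x$ unlabeled only if $\max_j\pi_x(j)\le1/L$, in which case every label is a maximizer. □

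**Proof of theorem 1.** Write $\phi,\pi,\pi'$ for $\phi^{(t)},\pi^{(t)},\pi^{(t+1)}$, and let $S$ be the set over which divergence is reduced. Take $F=A$ if $S=\Lambda_t$, and $F=H$ otherwise. For every classifier $\rho$,

$$F(\phi,\rho)=D_S(\phi,\rho)+|V_t|\log L.$$

Indeed, a labeled example contributes its divergence, $-\log\rho_x(Y^{(t)}(x))$, to both $A$ and $H$. An unlabeled example contributes $-\log\sum_j(\rho_x(j)/L)=\log L$ to $A$, and its divergence plus $\log L$ to $H$.

Thus (2) and its equality clause hold with $F$ in place of $D_S$. Together with lemma 1, this gives

$$H_{t+1}=M(\pi')\le F(\phi,\pi')\le F(\phi,\pi)=H_t.\tag{4}$$

If $H_{t+1}=H_t$, then $F(\phi,\pi')=F(\phi,\pi)$, so $\pi$ minimizes $F(\phi,\cdot)$ over $\Pi$. By lemma 1 again, every soft labeling $\psi$ and every $\rho\in\Pi$ satisfy

$$H(\psi,\pi)\ge M(\pi)=H_t,\qquad H(\phi,\rho)\ge F(\phi,\rho)\ge F(\phi,\pi)=H_t.$$

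Hence $(\phi,\pi)$ is a critical point. □

## 3 Starting, Stopping, and Relabeling

The proof is complete, but a little more can be read off from (4). We will twice use the following observation.

(∗) *If $M(\pi')=F(\phi,\pi')$, then each $\phi_x$ is supported on maximizers of $\pi'_x$.*

This holds because $M\le A\le F$, so the first inequality of (3), applied to $\pi'$, must be an equality for every $x$.

### 3.1 The First Iteration

To speak of descent in iteration $0$, one must supply an initial classifier $\pi^{(0)}\in\Pi$. Any choice will do, and it need not be uniform on the unlabeled examples. If the learner reduces divergence in that iteration, (4) holds with its last equality replaced by $F(\phi^{(0)},\pi^{(0)})\le H_0$. Hence $H_1\le H_0$.

If $H_1=H_0$, the first training step has already reached a critical point, namely $(\phi^{(0)},\pi^{(1)})$. For then the whole chain consists of equalities, so (∗) and lemma 1 give $H(\phi^{(0)},\pi^{(1)})=M(\pi^{(1)})=H_0$. As before, $H(\psi,\pi^{(1)})\ge M(\pi^{(1)})=H_0$ and $H(\phi^{(0)},\rho)\ge F(\phi^{(0)},\rho)\ge F(\phi^{(0)},\pi^{(0)})=H_0$.

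### 3.2 Termination

Theorem 1 gives the phrase "until it reaches a critical point" the meaning it has in Abney's proof: descent is strict except at such a point. For learners that improve on their previous classifier, actual arrival cannot be promised. Take two labels, a single example with label 1, and an unrestricted $\Pi$. Start from the uniform classifier, and let the learner halve the probability of label 2 on each call. Then (2) is always strict, but Y-1 halts at $\pi_x(1)=3/4$, which is not critical.

When the classifier is determined by the labeling, as it is for a deterministic learner that minimizes the divergence exactly, arrival does follow.

**Corollary 1.** *Suppose that the base learner is a function of the labeling alone, and that it meets the hypothesis of theorem 1 for all $t\ge1$ when the stopping test is omitted. Then Y-1 halts after finitely many iterations, at a critical point of $H$.*

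**Proof.** Run the algorithm without the stopping test. The value $H_{t+1}=M(\pi^{(t+1)})$ is determined by $Y^{(t)}$, so it ranges over a finite set. Being nonincreasing, it is eventually constant, and from then on (∗) applies in every iteration. An unlabeled example then has a uniform prediction and stays unlabeled. A labeled example already carries a maximizer, so its label either stays the same or moves earlier in the order. Only finitely many such moves are possible, so $Y^{(t+1)}=Y^{(t)}$ for some $t$.

At the first such $t$, where Y-1 halts, we have $\pi^{(t+2)}=\pi^{(t+1)}$ and hence $H_{t+2}=H_{t+1}$. By theorem 1, $(\phi^{(t+1)},\pi^{(t+1)})$ is critical. □

### 3.3 Other Labeling Rules

In the published form of Y-1 (see algorithm 1 of [4]), the seed labels never change. To cover this form, admit only soft labelings that agree with $\phi^{(0)}$ on $\Lambda_0$, and for $x\in\Lambda_0$ let maxima range over the seed label alone. The three quantities in (3) then coincide on the seeds. Lemma 1 remains true, and the proof of theorem 1 is unchanged.

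The proof of theorem 1 also makes no use of the rule that a labeled example must stay labeled. Abney obtains Y-1 from the original algorithm by adding that rule and by setting the labeling threshold to $1/L$. For theorem 1, the change of threshold is enough.

## 4 Conclusion

Abney's two hypotheses say that training reduces $A$ or reduces $H$. Both functions bound $M$ from above, and both meet it after each labeling step. The theorem follows in the single chain (4). There is no need to track examples from one iteration to the next, to offset a rise in $H$ against a later fall, or to compute a gradient.

## References

[1] Steven Abney. Understanding the Yarowsky Algorithm. Manuscript, August 11, 2003. Published version: *Computational Linguistics* 30(3), 365–395. 2004. Theorem and equation numbers, and the description of the proof, refer to the manuscript.

[2] Gilles Celeux and Gérard Govaert. A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis* 14(3), 315–332. 1992.

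[3] Yves Grandvalet and Yoshua Bengio. Semi-supervised learning by entropy minimization. *Advances in Neural Information Processing Systems 17.* 2005.

[4] Gholamreza Haffari and Anoop Sarkar. Analysis of semi-supervised learning with the Yarowsky algorithm. *Proceedings of UAI.* 2007. arXiv:1206.5240.

[5] David R. Hunter and Kenneth Lange. A tutorial on MM algorithms. *The American Statistician* 58(1), 30–37. 2004.

[6] Rong Jin and Zoubin Ghahramani. Learning with multiple labels. *Advances in Neural Information Processing Systems 15,* 921–928. 2002.

[7] Shokri Z. Selim and M. A. Ismail. K-means-type algorithms: a generalized convergence theorem and characterization of local optimality. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 6(1), 81–87. 1984.

[8] David Yarowsky. Unsupervised word sense disambiguation rivaling supervised methods. *Proceedings of ACL,* 189–196. 1995.
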